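# Portfolio optimization with constraints on wealth and allocation: a short proof of the optimality conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Escobar-Anel, Kschonnek and Zagst on equivalent optimality conditions for an investor in a Brownian market with convex allocation constraints and bounds on terminal wealth. The utility need not be concave or smooth. One explicit dual process, built from the projection onto the constraint set, yields feasibility and complementary slackness together. The proof uses neither derivatives of perturbed pricing kernels nor concavification. The equivalence requires that the auxiliary problem has a finite value, and that its budget equation is solved at a point where the budget function is left-continuous. Both hypotheses are implicit in the original treatment, and examples show that neither can be dropped.

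**Keywords** Portfolio optimization · Allocation constraints · Terminal wealth constraints · Auxiliary markets · Non-concave utility

**Mathematics Subject Classification** 91G10 · 49N15 · 60H30

## 1 Introduction

We study an investor who maximizes expected utility at a fixed horizon, subject to two restrictions. The fractions of wealth held in the risky assets must stay in a closed convex set $K$, and terminal wealth must lie between two constants. Prices are driven by a Brownian motion and have bounded, possibly random coefficients.

The unrestricted problem was solved by dynamic programming in Merton (1971) and by martingale methods in Pliska (1986), Karatzas et al. (1987) and Cox and Huang (1989). Bounds on terminal wealth were treated by Korn (2005) and Donnelly et al. (2015). Non-concave utilities are usually handled through their concave envelope, as in Carpenter (2000), Reichlin (2013) and Liu et al. (2026).

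For allocation constraints, Karatzas et al. (1991) and Cvitanić and Karatzas (1992) introduced unconstrained auxiliary markets, indexed by a dual process. They gave four equivalent conditions under which the optimal portfolio of one such market solves the constrained problem. Escobar-Anel et al. (2022), henceforth EKZ, extended this equivalence to bounds on terminal wealth and to non-smooth, non-concave utilities. Their Theorem 5.15, which contains the concave case in their Theorem 4.9, is the result we reprove.

EKZ pass to the concave envelope and then follow the proofs of Theorems 9.1 and 10.1 of Cvitanić and Karatzas (1992). There the dual process is moved by $\varepsilon$ in an arbitrary direction and stopped so as to control the ratio of the pricing kernels. The resulting expectation is differentiated in $\varepsilon$, and the derivative is converted into a time integral. A family of directions then gives feasibility by separation, and one more direction gives complementary slackness. Li and Zheng (2018) use the same perturbation. A second route goes through the superhedging theorem of Cvitanić and Karatzas (1993), which rests on dynamic programming and the Doob–Meyer decomposition; see Karatzas and Shreve (1998, Chapters 5 and 6). The related duality theory of Larsen and Žitković (2013) concerns concave utilities and uses finitely additive measures.

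We shorten the argument and clarify its scope by:

- Replacing the variational calculation with one explicit test process. The gain in drift from switching to it is at least a squared distance, and this distance vanishes only if the portfolio is feasible and complementary slackness holds.
- Working with the given utility throughout. We need only the Fenchel inequality and the monotonicity and lower semicontinuity of the smallest maximizer.
- Stating the two hypotheses behind the equivalence: a finite value, and left-continuity of the budget function at the Lagrange multiplier. The second holds whenever the multiplier is defined as in EKZ. The first is not listed there, but their statement is false without it.

Several ingredients are known. Convex combinations of pricing kernels are a standard device; see Cuoco (1997), Kramkov and Schachermayer (1999) and Cvitanić (2000). Pasting dual processes at a stopping time is familiar from Cvitanić and Karatzas (1993). The easy implications follow the usual weak duality arguments. The budget identity (4.2) is classical, and Huh (2026) uses a discrete version to bound policy errors. Lemma 4.3 is an elementary property of the decomposition of Moreau (1965). What is new, to our knowledge, is the use of this decomposition as a dual test process, and the short proof that results.

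Section 2 sets up the problem and Section 3 records the facts we need about the utility. Section 4 proves the theorem and discusses its hypotheses. Section 5 recovers the explicit solution for cone constraints and constant coefficients, and Section 6 concludes. The counterexamples are verified in the appendix.

## 2 The constrained portfolio optimization problem

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ under a probability measure $Q$, with augmented filtration $(\mathcal F_t)$. All processes are progressively measurable, and a prime denotes transposition. The interest rate $r$, the drift vector $\mu$, the volatility matrix $\sigma$ and its inverse are uniformly bounded.

An investor with initial wealth $v_0>0$ who holds the fractions $\pi$ in the risky assets has wealth

$$
dV=V\big([r+(\mu-r\mathbb 1)'\pi]\,dt+\pi'\sigma\,dW\big),\qquad V(0)=v_0. \tag{2.1}
$$

Let $\Lambda$ be the set of $\pi$ for which (2.1) has a continuous non-negative solution $V^\pi$ with $\int_0^T\|V^\pi\pi\|^2dt<\infty$ a.s. Such a solution is a stochastic exponential until it reaches zero, and then stays at zero (see Lemma 4.1). It is therefore unique.

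Fractions of zero wealth have no effect, so conditions on a portfolio are understood to hold $dt\otimes Q$-a.e. on the set where its wealth is positive. An expectation is $-\infty$ if the negative part is not integrable.

**Assumption 2.1**

(i) $K\subset\mathbb R^d$ is closed and convex, $0\in K$, and $0\le B_1<B_2\le\infty$.

(ii) $U:[0,\infty)\to[-\infty,\infty)$ is non-decreasing, upper semicontinuous and finite on $(B_1,\infty)$, and $U(x)/x\to0$ as $x\to\infty$.

This assumption is in force throughout. It follows from the standing assumptions of EKZ. The constrained problem is

$$
(\mathbf P)\qquad \sup\big\{\mathbb E[U(V^\pi(T))] : \pi\in\Lambda,\ \pi\in K,\ B_1\le V^\pi(T)\le B_2\big\}.
$$

## 3 Properties of the capped Legendre–Fenchel transformation

Following EKZ, put $\tilde U(x)=U(\min(x,B_2))$ and

$$
U^*(z)=\sup\{U(x)-zx : x\in[B_1,B_2]\cap\mathbb R\},\qquad z>0.
$$

The function being maximized is upper semicontinuous, finite somewhere, and tends to $-\infty$ as $x\to\infty$. So $U^*(z)$ is finite and there is a smallest maximizer $\mathcal I(z)$. By definition,

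$$
\tilde U(x)\le U^*(z)+zx\quad\text{for } x\ge B_1,\qquad\text{with equality at } x=\mathcal I(z). \tag{3.1}
$$

**Lemma 3.1** *The functions $U^*$ and $\mathcal I$ are non-increasing, and $\mathcal I$ is lower semicontinuous.*

**Proof** The claim on $U^*$ holds because $B_1\ge0$. For $u,z>0$,

$$
U(\mathcal I(u))-u\,\mathcal I(u)\ge U(\mathcal I(z))-u\,\mathcal I(z).
$$

Adding the same inequality with $u$ and $z$ exchanged gives $(u-z)(\mathcal I(z)-\mathcal I(u))\ge0$. Now let $u\to z$ along a sequence on which $\mathcal I(u)\to x$. The displayed inequality and upper semicontinuity show that $x$ is a maximizer for $z$. Hence $x\ge\mathcal I(z)$. □

Let $G>0$ be an integrable random variable and $z>0$. By (3.1) with a fixed $x\in(B_1,B_2)$, the negative part of $U^*(zG)$ is integrable. Taking expectations in (3.1) gives weak duality:

$$
\xi\ge B_1,\quad \mathbb E[G\xi]\le v_0\quad\Longrightarrow\quad \mathbb E[\tilde U(\xi)]\le\mathbb E[U^*(zG)]+zv_0. \tag{3.2}
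$$

## 4 Auxiliary markets and optimality conditions

### 4.1 Wealth and pricing kernels in the auxiliary markets

For $x,l\in\mathbb R^d$ let

$$
\delta(l)=\sup_{k\in K}(-l'k),\qquad g(x,l)=\delta(l)+l'x.
$$

The function $\delta$ is convex and non-negative, $g(x,0)=0$, and $g(x,l)\ge0$ for $x\in K$. The set of dual processes is

$$
\mathcal D=\Big\{\lambda : \mathbb E\int_0^T\big(\|\lambda\|^2+\delta(\lambda)\big)\,dt<\infty\Big\}.
$$

For $\lambda\in\mathcal D$, the auxiliary market $\mathcal M_\lambda$ has market price of risk $\gamma_\lambda=\sigma^{-1}(\mu-r\mathbb 1+\lambda)$. Its pricing kernel $Z_\lambda$ and its wealth processes $V=V^\pi_\lambda$ satisfy

$$
\begin{aligned}
dZ_\lambda&=-Z_\lambda\big([r+\delta(\lambda)]\,dt+\gamma_\lambda'\,dW\big), & Z_\lambda(0)&=1,\\
dV&=V\big([r+(\mu-r\mathbb 1)'\pi+g(\pi,\lambda)]\,dt+\pi'\sigma\,dW\big), & V(0)&=v_0.
\end{aligned}\tag{4.1}
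$$

The class $\Lambda_\lambda$ is defined like $\Lambda$, and $\mathcal M_0$ is the original market. Since $r$ is bounded and $\delta\ge0$, the variable $Z_\lambda(T)$ is integrable. The auxiliary problem is

$$
(\tilde{\mathbf P}_\lambda)\qquad \tilde\Phi_\lambda=\sup\big\{\mathbb E[\tilde U(V^\pi_\lambda(T))] : \pi\in\Lambda_\lambda,\ V^\pi_\lambda(T)\ge B_1\big\}.
$$

For $\kappa,\lambda\in\mathcal D$ and $V=V^\pi_\kappa$, Itô's product rule gives

$$
d(Z_\lambda V)=Z_\lambda V\big([g(\pi,\kappa)-g(\pi,\lambda)]\,dt+(\sigma'\pi-\gamma_\lambda)'\,dW\big). \tag{4.2}
$$

We first recall the usual budget and replication statements.

**Lemma 4.1** *Let $\kappa,\lambda\in\mathcal D$.*

*(i) If $\pi\in\Lambda_\kappa$ and $g(\pi,\kappa)\le g(\pi,\lambda)$, then $Z_\lambda V^\pi_\kappa$ is a supermartingale. In particular, $\mathbb E[Z_\lambda(T)V^\pi_\kappa(T)]\le v_0$.*

*(ii) If $\xi\ge0$ is $\mathcal F_T$-measurable and $\mathbb E[Z_\lambda(T)\xi]=v_0$, then there is $\pi\in\Lambda_\lambda$ such that $V^\pi_\lambda(T)=\xi$ and $Z_\lambda V^\pi_\lambda$ is a martingale.*

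**Proof** (i) By (4.2) the process is a non-negative local supermartingale, hence a supermartingale.

(ii) The Brownian martingale representation theorem gives

$$
M(t):=\mathbb E[Z_\lambda(T)\xi\mid\mathcal F_t]=v_0+\int_0^t\psi'\,dW,\qquad \int_0^T\|\psi\|^2dt<\infty\ \text{ a.s.}
$$

As $M$ is absorbed at zero, $\psi=0$ a.e. on $\{M=0\}$. Put $V=M/Z_\lambda$ and $\pi=(\sigma')^{-1}(\gamma_\lambda+\psi/M)1_{\{M>0\}}$. Then $V\sigma'\pi=V\gamma_\lambda+\psi/Z_\lambda$ has square-integrable paths, and Itô's formula gives (4.1). □

Next, a mixture of two pricing kernels is dominated by a third.

**Lemma 4.2** *For $\lambda_0,\lambda_1\in\mathcal D$ and $\varepsilon\in(0,1)$ there is $\kappa\in\mathcal D$ with $(1-\varepsilon)Z_{\lambda_0}+\varepsilon Z_{\lambda_1}\le Z_\kappa$.*

**Proof** Call the left side $G$, and put $w=\varepsilon Z_{\lambda_1}/G$ and $\kappa=(1-w)\lambda_0+w\lambda_1$. Then $G(0)=1$ and

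$$
dG=-G\big([r+(1-w)\delta(\lambda_0)+w\delta(\lambda_1)]\,dt+\gamma_\kappa'\,dW\big).
$$

Since $0<w<1$ and $\delta(\kappa)\le(1-w)\delta(\lambda_0)+w\delta(\lambda_1)$, we have $\kappa\in\mathcal D$ and $G\le Z_\kappa$. □

The last lemma supplies the test process.

**Lemma 4.3** *Let $x,l\in\mathbb R^d$ with $\delta(l)<\infty$. Let $p$ be the point of $K$ nearest to $x-l$, and put $\nu=l+p-x$. Then*

$$
g(p,\nu)=0,\qquad \|\nu\|^2+2\delta(\nu)\le\|x-l\|^2,\qquad g(x,l)-g(x,\nu)\ge\|x-p\|^2 .
$$

**Proof** The nearest point satisfies $\nu'(k-p)\ge0$ for all $k\in K$. Thus $\delta(\nu)=-\nu'p$, which is the first claim. The second follows by expanding $\|x-l\|^2=\|p-\nu\|^2$. Finally, $l-\nu=x-p$, so

$$
g(x,l)-g(x,\nu)=g(p,l)-g(p,\nu)+\|x-p\|^2\ge\|x-p\|^2. \qquad\square
$$

### 4.2 Equivalence of the optimality conditions

Fix $\lambda^*\in\mathcal D$, write $Z_*=Z_{\lambda^*}$, and define the budget function

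$$
H(z)=\mathbb E\big[Z_*(T)\,\mathcal I(zZ_*(T))\big]\in[0,\infty],\qquad z>0.
$$

Suppose that $y>0$ solves $H(y)=v_0$, and put $\xi^*=\mathcal I(yZ_*(T))$. Let $\pi^*$ be the portfolio from Lemma 4.1(ii) that replicates $\xi^*$ in $\mathcal M_{\lambda^*}$, and let $V^*$ be its wealth. Lemma 4.1(i) with $\kappa=\lambda$ and (3.2) give

$$
\tilde\Phi_\lambda\le\mathbb E[U^*(zZ_\lambda(T))]+zv_0\qquad\text{for all }\lambda\in\mathcal D,\ z>0. \tag{4.3}
$$

By the equality in (3.1), $\pi^*$ attains this bound for $(\lambda,z)=(\lambda^*,y)$. So $\pi^*$ is optimal for $(\tilde{\mathbf P}_{\lambda^*})$, and

$$
\tilde\Phi_{\lambda^*}=\mathbb E[U(\xi^*)]=\mathbb E[U^*(yZ_*(T))]+yv_0>-\infty. \tag{4.4}
$$

The conditions $(\tilde A)$–$(\tilde E)$ of EKZ, written here without tildes, are as follows.

- **(A)** $\pi^*$ is admissible and optimal for $(\mathbf P)$.
- **(B)** $\pi^*\in K$ and $g(\pi^*,\lambda^*)=0$, a.e. on $\{V^*>0\}$.
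- **(C)** $\tilde\Phi_{\lambda^*}\le\tilde\Phi_\lambda$ for all $\lambda\in\mathcal D$.
- **(D)** $\mathbb E[U^*(yZ_*(T))]\le\mathbb E[U^*(yZ_\lambda(T))]$ for all $\lambda\in\mathcal D$.
- **(E)** $\mathbb E[Z_\lambda(T)\xi^*]\le v_0$ for all $\lambda\in\mathcal D$.

**Theorem 4.4** (Equivalent Optimality Conditions) *Let Assumption 2.1 hold, let $\lambda^*\in\mathcal D$, and let $y>0$ satisfy $H(y)=v_0$.*

*(i) Conditions (B) and (E) are equivalent, and they imply (A), (C) and (D).*

*(ii) If $\tilde\Phi_{\lambda^*}<\infty$ and $H$ is left-continuous at $y$, then (B), (C), (D) and (E) are all equivalent.*

**Proof** *(B) ⇒ (E).* We have $g(\pi^*,\lambda^*)=0\le g(\pi^*,\lambda)$, so Lemma 4.1(i) applies.

*(B) ⇒ (A).* As $g(\pi^*,\lambda^*)=0$, the process $V^*$ solves (2.1), and so $\pi^*$ is admissible for $(\mathbf P)$. Any admissible $\pi$ has $g(\pi,0)=0\le g(\pi,\lambda^*)$, hence $\mathbb E[Z_*(T)V^\pi(T)]\le v_0$. By (3.2) and (4.4), $\mathbb E[U(V^\pi(T))]\le\mathbb E[U(\xi^*)]$.

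*(E) ⇒ (C).* Choose a constant $c\ge0$ with $\mathbb E[Z_\lambda(T)(\xi^*+c)]=v_0$. By Lemma 4.1(ii), $\tilde\Phi_\lambda\ge\mathbb E[\tilde U(\xi^*+c)]\ge\tilde\Phi_{\lambda^*}$.

*(C) ⇒ (D).* Combine (4.4) with (4.3) for $z=y$.

*(E) ⇒ (B).* Apply Lemma 4.3 pointwise to $(x,l)=(\pi^*,\lambda^*)$. The projection is continuous, so the resulting processes $p$ and $\nu$ are progressively measurable. Put

$$
\tau_n=T\wedge\inf\Big\{t:\int_0^t\big(\|\pi^*\|^2+\|\lambda^*\|^2\big)ds\ge n\Big\},\qquad
\lambda_n=\nu\,1_{[0,\tau_n]}+\lambda^*1_{(\tau_n,T]} .
$$

By Lemma 4.3, $\int_0^{\tau_n}(\|\nu\|^2+2\delta(\nu))\,dt\le2n$. Hence $\lambda_n\in\mathcal D$, and $\int_0^{\tau_n}\|\sigma'\pi^*-\gamma_{\lambda_n}\|^2dt$ is bounded. Let $L_n>0$ be the value at $\tau_n$ of the stochastic exponential of $\int(\sigma'\pi^*-\gamma_{\lambda_n})'dW$. Novikov's criterion gives $\mathbb E[L_n]=1$.

The ratio $Z_{\lambda_n}/Z_*$ is constant after $\tau_n$, and $Z_*V^*$ is a martingale. Using (E), then optional sampling, and then (4.2) with Lemma 4.3, we obtain

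$$
v_0\ \ge\ \mathbb E[Z_{\lambda_n}(T)\xi^*]\ =\ \mathbb E[Z_{\lambda_n}(\tau_n)V^*(\tau_n)]\ \ge\ v_0\,\mathbb E\Big[L_n\exp\int_0^{\tau_n}\|\pi^*-p\|^2dt\Big].
$$

Therefore $\pi^*=p$ a.e. on $[0,\tau_n]$. There we have $\pi^*\in K$ and $\nu=\lambda^*$, so $g(\pi^*,\lambda^*)=g(p,\nu)=0$.

These intervals cover $\{V^*>0\}$. Indeed, if $V^*(t)>0$, then $V^*$ is bounded away from zero on $[0,t]$, so $\int_0^t\|\pi^*\|^2ds<\infty$. This proves (B), and with it part (i).

*(D) ⇒ (E), under the hypotheses of (ii).* Fix $\lambda\in\mathcal D$. For $\varepsilon\in(0,1)$ put

$$
G_\varepsilon=(1-\varepsilon)Z_*(T)+\varepsilon Z_\lambda(T),\qquad \xi_\varepsilon=\mathcal I(yG_\varepsilon).
$$

By (3.1), $U^*(yG_\varepsilon)+yG_\varepsilon\xi_\varepsilon=U(\xi_\varepsilon)\le U^*(yZ_*(T))+yZ_*(T)\xi_\varepsilon$. Equivalently,

$$
U^*(yG_\varepsilon)+\varepsilon y\,Z_\lambda(T)\xi_\varepsilon\le U^*(yZ_*(T))+\varepsilon y\,Z_*(T)\xi_\varepsilon .
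$$

Since $U^*$ is non-increasing, Lemma 4.2 and (D) give $\mathbb E[U^*(yG_\varepsilon)]\ge\mathbb E[U^*(yZ_*(T))]$. The right side is finite by (4.4). We may therefore take expectations and cancel it. As $\mathcal I$ is non-increasing, this leaves

$$
\mathbb E[Z_\lambda(T)\xi_\varepsilon]\le\mathbb E[Z_*(T)\xi_\varepsilon]\le H((1-\varepsilon)y).
$$

Let $\varepsilon\downarrow0$. Lemma 3.1 gives $\liminf\xi_\varepsilon\ge\xi^*$, so Fatou's lemma yields $\mathbb E[Z_\lambda(T)\xi^*]\le H(y-)=v_0$. □

The step (E) ⇒ (B) has a direct financial meaning. If $\pi^*$ violates the constraint or complementary slackness, then for large $n$ the claim $\xi^*$ costs more than $v_0$ in the explicitly given market $\mathcal M_{\lambda_n}$.

**Remark 4.5** If $\tilde\Phi_{\lambda^*}<\infty$, then (C) implies (E) even without left-continuity. Put $z=y/(1-\varepsilon)$, so that $zG_\varepsilon=yZ_*(T)+\varepsilon zZ_\lambda(T)$. Condition (C), (4.3), (4.4) and Lemma 4.2 give

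$$
\mathbb E[U^*(yZ_*(T))]\le\mathbb E[U^*(zG_\varepsilon)]+\varepsilon zv_0 .
$$

By (3.1), $U^*(zG_\varepsilon)+\varepsilon zZ_\lambda(T)\mathcal I(zG_\varepsilon)\le U^*(yZ_*(T))$. Hence $\mathbb E[Z_\lambda(T)\mathcal I(zG_\varepsilon)]\le v_0$, and Fatou's lemma applies as before.

### 4.3 Comparison with the original statement

Three points relate Theorem 4.4 to Theorems 4.9 and 5.15 of EKZ.

*The multiplier.* EKZ take $\lambda^*$ from the class $\mathcal D'$ on which $H$ is finite and $v_0<B_2\,\mathbb E[Z_*(T)]$. They set $y=Y(v_0)$, where $Y$ is a continuous, strictly decreasing bijection from an interval onto $(0,\infty)$ with $H(Y(v))=v$. Whenever such a $Y$ exists, $H=Y^{-1}$ is continuous. Our hypothesis on $H$ therefore holds whenever their statement is defined.

Their Lemma 4.4 derives the existence of $Y$ from the assertion that the pricing kernel has a continuous distribution. If $Z_*(T)$ has no atoms, or if $\mathcal I$ is continuous, then a finite $H$ is indeed continuous. This follows from dominated convergence, since $\mathcal I$ has at most countably many jumps. In general $H$ can jump, as Example 4.6 shows.

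*The value.* The condition $\tilde\Phi_{\lambda^*}<\infty$ is automatic if $B_2<\infty$. EKZ use it tacitly, since their variational argument subtracts dual values. Example 4.7 shows that the statement fails without it.

*The portfolio.* When the value is finite, $\pi^*$ is the only optimal portfolio for $(\tilde{\mathbf P}_{\lambda^*})$ on $\{V^*>0\}$. Indeed, an optimal terminal wealth must give equality in (3.1) at $z=yZ_*(T)$, so it is at least $\xi^*$. Lemma 4.1(i) then forces it to equal $\xi^*$ and makes the deflated wealth a martingale, which determines the portfolio.

Once wealth is zero, every choice of fractions is optimal, including choices outside $K$. This is why (B) is read on $\{V^*>0\}$. If $\xi^*>0$ a.s., for instance if $B_1>0$, that set has full measure.

**Example 4.6** (A Jump of the Budget Function) There is a model satisfying the standing assumptions of EKZ, with $B_2<\infty$, $\lambda^*\in\mathcal D'$ and $H(y)=v_0<H(y-)$, in which (D) holds and (E) fails.

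**Example 4.7** (An Infinite Value) There is a model satisfying the standing assumptions of EKZ, with $U$ strictly concave, $\lambda^*\in\mathcal D'$ and $H$ a continuous decreasing bijection of $(0,\infty)$, in which $\tilde\Phi_{\lambda^*}=\infty$, (C) and (D) hold, and (B) fails.

**Proof** Both models are constructed in Appendix A. □

## 5 Solving the problem under cone constraints

EKZ apply their theorem to cones (their Corollaries 5.10 and 5.16) by solving a dual HJB equation and proving a verification theorem. Condition (B) can instead be checked directly. The choice of $\lambda^*$ and the form of $\pi^*$ below are classical; see Xu and Shreve (1992), Cvitanić and Karatzas (1992) and Bian et al. (2011).

If $K$ is a cone, then $\delta$ is zero on $X_K=\{l: l'k\ge0\text{ for all }k\in K\}$ and infinite elsewhere.

**Corollary 5.1** *Let $K$ be a cone and let $r,\mu,\sigma$ be constant. Assume $0<B_1<v_0e^{rT}<B_2<\infty$ and $U(x)<U(B_2)$ for $x<B_2$. Let the constant $\lambda^*$ minimize $\|\gamma_l\|$ over $l\in X_K$, and put $\theta=\gamma_{\lambda^*}$. Then (A)–(E) hold for every $y>0$ with $H(y)=v_0$. Such a $y$ exists if $\theta\ne0$.*

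**Proof** Put $a=(\sigma')^{-1}\theta$. Minimality over the cone $X_K$ gives $a'\lambda^*=0$ and $a'l\ge0$ for all $l\in X_K$. A closed convex cone is the dual of its dual cone, so $a\in K$.

If $\theta=0$, then $\xi^*$ is constant and $\pi^*=0$. Otherwise $\xi^*=\varphi(\theta'W(T))$ with $\varphi$ positive, bounded and non-decreasing. By Girsanov's theorem, $V^*(t)=f(t,\theta'W(t))$, where

$$
f(t,x)=e^{-r(T-t)}\,\mathbb E\big[\varphi\big(x+\theta'W(T-t)-\|\theta\|^2(T-t)\big)\big].
$$

This Gaussian convolution is smooth for $t<T$, and $f_x\ge0$. Comparing the $dW$ terms gives $\pi^*=(f_x/f)\,a$. In both cases (B) holds, and Theorem 4.4(i) gives the other conditions.

For the last claim, note that $U(\mathcal I(z))\ge U(B_2)-zB_2$, so $\mathcal I(0+)=B_2$. Also $z(\mathcal I(z)-x)\le U(B_2)-U(x)$ for $x\in(B_1,B_2)$, so $\mathcal I(\infty)=B_1$. If $\theta\neq0$, then $Z_*(T)$ is lognormal. Hence $H$ is continuous, with limits $B_2e^{-rT}>v_0$ and $B_1e^{-rT}<v_0$. □

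## 6 Conclusion

The two substantial implications in the theorem of EKZ each reduce to one inequality. A mixture of two pricing kernels and Fatou's lemma turn dual optimality into the budget inequalities (E). This step needs a finite value and left-continuity of the budget function at the multiplier. A projection onto $K$ then turns (E) into feasibility and complementary slackness, and this step needs neither hypothesis. Concavity and smoothness of the utility play no part in either step.

## Appendix A

**Proof of Example 4.6** Take $d=1$, $r=\mu=0$, $\sigma=1$, $K=\{0\}$, $B_1=1$, $v_0=2$, $B_2=5$ and $U(x)=\min(x,5)$. Then $\delta=0$, and $\mathcal I$ equals $5$ on $(0,1)$ and $1$ on $[1,\infty)$. Moreover $U^*(z)\ge5(1-z)$, with equality for $z\le1$.

The martingale $\mathbb E[1+\frac12\operatorname{sgn}W(T)\mid\mathcal F_t]$ takes values in $[\frac12,\frac32]$. By martingale representation it equals $Z_{\lambda^*}$ for some $\lambda^*\in\mathcal D$, and clearly $\lambda^*\in\mathcal D'$. For $y=\frac23$ we have $H(y)=2$ and $H(y-)=5$. Since $yZ_*(T)\le1$ and $\mathbb E[Z_\lambda(T)]\le1$,

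$$
\mathbb E[U^*(yZ_\lambda(T))]\ge5(1-y)=\mathbb E[U^*(yZ_*(T))]\qquad\text{for all }\lambda\in\mathcal D.
$$

Thus (D) holds. Condition (E) fails at $\lambda=0$, because $\mathbb E[\xi^*]=3>v_0$. □

**Proof of Example 4.7** Take $d=T=v_0=2$, $r=0$, $\sigma$ the identity, $\mu(t)=(1_{[0,1]}(t),0)'$, $K=\mathbb R\times\{0\}$, $B_1=0$ and $B_2=\infty$. Write $\zeta=Z_0(T)=e^{-W_1(1)-1/2}$. For $n\ge0$ put

$$
s_n=2^{3^n},\qquad b_n=e^{-s_n},\qquad a_n=\frac1{b_n^3\,Q(\zeta<b_n^3)},
$$

and let

$$
U(x)=\log x+\sum_{n\ge0}b_n^2\min(x,a_n).
$$

Gaussian tail estimates give $\log a_n=O(s_n^2)$. As $s_{n+1}=s_n^3$, it follows that $a_nb_{n+1}\to0$.

The function $U$ is strictly increasing and strictly concave, and $U(x)/x\to0$. Hence $\mathcal I$ is continuous and $\mathcal I(0+)=\infty$. For large $z$ we have $\mathcal I(z)=1/(z-\sum_nb_n^2)$.

*All values are infinite.* The claim $\xi_n=1+a_n1_{\{\zeta<b_n^3\}}$ satisfies $\mathbb E[\zeta\xi_n]\le2$ and $\mathbb E[U(\xi_n)]\ge1/b_n$. It depends on $W_1$ only. After adding a non-negative constant, it is therefore replicated in $\mathcal M_0$ by a portfolio in $K$. Lemma 4.1(i) gives $\mathbb E[Z_\lambda(T)\xi_n]\le v_0$ for every $\lambda\in\mathcal D$.

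As in the proof of (E) ⇒ (C), we get $\tilde\Phi_\lambda\ge1/b_n$ for all $n$, so $\tilde\Phi_\lambda=\infty$. By (4.3) all dual values are infinite too. Thus (C) and (D) hold for any $\lambda^*$ and $y$.

*Choice of $\lambda^*$.* On $\{\zeta\ge b_0\}$ put $\eta=\zeta$. On $\{b_{n+1}\le\zeta<b_n\}$ use the independent variable $W_2(2)-W_2(1)$ to round $\zeta$ randomly to $\eta\in\{b_{n+1},b_n\}$, in such a way that $\mathbb E[\eta\mid\mathcal F_1]=\zeta$.

The positive martingale $\mathbb E[\eta\mid\mathcal F_t]$ equals $Z_0$ on $[0,1]$ and is driven by $W_2$ alone on $[1,2]$. So it equals $Z_{\lambda^*}$ for a process $\lambda^*=(0,\lambda_2^*)'$, and $\delta(\lambda^*)=0$. Given $\mathcal F_1$, it stays in a compact subinterval of $(0,\infty)$ during $[1,2]$. Itô's formula for the logarithm therefore gives

$$
\mathbb E\int_0^2\|\lambda^*\|^2dt=2\,\mathbb E[\log(\zeta/\eta)]\le2\,\mathbb E\big[|\log\zeta|^3\big]<\infty .
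$$

Hence $\lambda^*\in\mathcal D$.

*The budget function.* At $x>a_n$ the one-sided slopes of $U$ are at most $1/x+2b_{n+1}^2$. For fixed $z$ and large $n$ this gives

$$
b_{n+1}\,\mathcal I(zb_{n+1})\le\max(a_nb_{n+1},\,2/z).
$$

So $\eta\,\mathcal I(z\eta)$ is bounded on $\{\eta<b_0\}$, and elsewhere it is at most $\eta\,\mathcal I(zb_0)$. Thus $H$ is finite and $\lambda^*\in\mathcal D'$. By dominated and monotone convergence, $H$ is continuous with limits $\infty$ and $0$. It is strictly decreasing because $\eta$ is unbounded and $\mathcal I$ is strictly decreasing for large arguments.

*Failure of (B).* On $[1,2]$ both $Z_*$ and $Z_*V^*$ are driven by $W_2$ alone, so $\pi_1^*=0$ there. Under (B) we would also have $\pi_2^*=0$, and then $\xi^*=V^*(1)$ would be $\mathcal F_1$-measurable. This forces $\mathcal I(yb_n)=\mathcal I(yb_{n+1})$ for all $n$, contradicting $\mathcal I(0+)=\infty$. □
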